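# Rate-optimal confidence bounds at flat faces in affine moment inequality models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how short a uniformly valid lower confidence bound for a component $\theta_1$ of $\theta\in\mathbb R^d$ can be when $\theta$ satisfies $k$ affine moment inequalities and the sharp bound is attained on a flat face. Bounds that lie below the sample linear program have asymptotic excess length at least $w/\sqrt n$, where $w$ is the Gaussian width of the face. Three results show that this can be far from optimal. (i) In fixed dimension, at every distribution with a unique dual solution, the optimal asymptotic excess length is $\rho/\sqrt n$, up to factors that depend only on the confidence level. Here $\rho$ is a different functional of the face, given by a variational formula. (ii) If the face is centrally symmetric, a convex program computes $\rho$ within a factor of order $\sqrt{\ln k}$. Moreover, $\rho$ is then at most of order $\sigma+\sqrt{\sigma w\ln k}$, where $\sigma$ is the largest standard deviation on the face. (iii) With sub-Gaussian data, bounded constraint gradients, a bounded primal solution, an $\ell_1$-bounded dual solution and $k$ polynomial in $d$, a tractable bound has vanishing excess length whenever $d\ln d=o(n^2)$. No valid bound achieves this on the whole class unless $d=o(n^2)$.

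## 1. Introduction

Moment inequalities allow empirical work under weak assumptions, but the resulting confidence intervals can be long. Models with many controls are a particular concern. In an affine model, the sharp lower bound on a coefficient is the value of a linear program. When the controls do not move the binding inequalities, this value is attained on a flat face of high dimension. The sample program then selects the most favorable of many noisy vertices and is biased downward.

Gafarov (2025) showed that quadratic regularization gives fast and uniformly valid inference at flat faces. His simulations also show that his bound and the projection bound of Andrews and Soares (2010) are both very conservative at a high-dimensional face. Kaido and Santos (2014) derive the efficiency bound in the regular case. This leaves the question of how much of the length at a flat face is required by uniform validity.

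I answer this question up to constants that do not depend on the dimension or on the face. There are three main findings.

First, when the dual solution is unique, the optimal excess length is determined by a functional that I call the *testing width* of the face (Theorems 1 and 3). The proof shows that the second-moment method for testing lower bounds is sharp, up to a constant change of scale, for every set of Gaussian mean alternatives. The attaining bound comes from a minimax argument, and I do not claim that it is easy to compute.

Second, a square-root law holds at centrally symmetric faces (Theorem 2). If the bias of the sample program is $B\ge1$ standard errors, the optimal bound gives up at most of order $\sqrt{B\ln k}$ standard errors. In the normal model, this is achieved by quadratic regularization with suitable weights, once the sampling bias of the regularized value is removed. In Gafarov's high-dimensional design, the optimal asymptotic excess length has order $d^{1/4}/\sqrt n$. Both procedures compared there pay at least of order $\sqrt{d/n}$.

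Third, the gain persists when all coefficients are estimated and $d$ exceeds $n$ (Theorem 4). Under boundedness and sub-Gaussian conditions, the largest dimension at which the excess length can vanish is $n^2$, up to a logarithm.

The remaining sections are as follows. Section 2 gives the setup, an example and the related literature. Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs. Appendix B describes a computational obstacle at asymmetric faces.

Throughout, $0<\alpha<1/2$, and $C$ is an absolute constant that may change from line to line. The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb B$, and $\|\cdot\|_F$ is the Frobenius norm. The vector $G$ is standard normal. For a nonempty compact set $K$,
$$h_K(c)=\max_{x\in K}c'x,\quad \phi_K(c)=\min_{x\in K}c'x,\quad \sigma(K)=\max_{x\in K}|x|,\quad w(K)=E\,h_K(G).$$
Confidence bounds may be randomized and may equal $-\infty$.

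## 2. Setup, motivating example, and related literature

### 2.1 Sharp bounds and excess length

The data are $n$ independent copies of a $k\times(d+1)$ matrix $W$ with law $P$ and mean $(A|b)$. Put $\bar\theta=(\theta',-1)'$. The sharp lower bound on $\theta_1$ is
$$v(P)=\min\{\theta_1:A\theta\le b\}.$$
Its argmin set is the face $F_P$. A dual solution is a vector $\lambda\ge0$ with $A'\lambda=-e_1$ and $-b'\lambda=v(P)$.

Except in Section 3.4, $d$ and $k$ are fixed, and deterministic rows of $W$ confine $\theta$ to a box $\Theta$. Let $\mathcal P$ be the class of laws with a nonempty identified set and $E_P\|W\|^{2+\varepsilon}<\bar M$, for given $\varepsilon,\bar M>0$. No constraint qualification is imposed on $\mathcal P$.

Let $\mathcal P_1\subset\mathcal P$ consist of the laws with a unique dual solution $\lambda_P$. Gafarov's linear independence assumption implies this uniqueness. For $P\in\mathcal P_1$, define
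$$\Omega_P=\operatorname{Var}_P(W'\lambda_P),\qquad K_P=\{\Omega_P^{1/2}\bar\theta:\theta\in F_P\}.$$
Thus $K_P$ is the optimal face measured in standard deviations of the Lagrangian.

A sequence of bounds $L_n$ is *uniformly valid* if $\liminf_n\inf_{P\in\mathcal P}P(L_n\le v(P))\ge1-\alpha$. Its *asymptotic excess length* is
$$\mathrm{EL}(P)=\sup_{M<\infty}\ \limsup_{n\to\infty}E_P\min\{\sqrt n\,(v(P)-L_n)_+,\,M\}.$$
Upper bounds on $\theta_1$ follow by a change of sign.

### 2.2 Motivating example: an interval outcome and many balanced controls

Suppose that $Y=\theta_1S+u'V+e$, where $S$ is schooling and $V$ is a vector of controls. Only a bracket $[\underline Y,\overline Y]$ containing $Y$ is observed. An instrument $Z$ with $E[Ze]=0$ gives
$$E[Z_+\underline Y-Z_-\overline Y]\le\theta_1E[ZS]+u'E[ZV].$$
Let $E[ZS]>0$, and let the remaining restrictions confine $u$ to a box. If the instrument happens to be balanced, so that $E[ZV]=0$, every point of the box attains the bound. A uniformly valid procedure cannot assume balance, but it can test it.

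In the simplest version, the program is $\min\{\theta_1:a'x\le\theta_1,\ x\in K\}$, where $K$ is known and $a$ is the mean of $n$ observations with law $N(a,I)$. Writing $c=\sqrt n\,a$ gives the *normal model*:
$$\text{observe }X\sim N(c,I)\text{ and bound }\phi_K(c)\text{ from below.}\tag{1}$$
A bound $L$ is *valid* in (1) if $P_c(L\le\phi_K(c))\ge1-\alpha$ for all $c$. The parameter $c$ is *flat* if $c'x$ is constant on $K$.

### 2.3 Review of existing results

At $P\in\mathcal P_1$, Slater's condition holds. Otherwise some nonzero $y\ge0$ has $A'y=0$ and $b'y=0$, and $\lambda_P+y$ is another dual solution. By Shapiro (1991), the value is then finite near $(A|b)$ and Hadamard directionally differentiable, with derivative
$$H\mapsto\min_{\theta\in F_P}\lambda_P'H\bar\theta.\tag{2}$$
The sample value $\hat v_n$ therefore satisfies $\sqrt n(\hat v_n-v(P))\Rightarrow\phi_{K_P}(G)$, so
$$L_n\le\hat v_n\text{ for all }n\quad\Longrightarrow\quad\mathrm{EL}(P)\ge w(K_P).\tag{3}$$
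This covers Gafarov's uniformly valid bound. It also covers inversion of any test that accepts when the sample inequalities hold, as in Andrews and Soares (2010), Bugni, Canay and Shi (2017) and Kaido, Molinari and Stoye (2019).

Hirano and Porter (2012) rule out locally unbiased estimation at points of nondifferentiability. Cho and Russell (2024), Voronin (2025), Goff and Mbakop (2025) and Budanova and Mbakop (2026) weaken the conditions for inference on linear programs. Belloni, Bugni and Chernozhukov (2018) establish size control with growing dimension. To my knowledge, these papers do not determine how the best possible length depends on the face.

The proofs draw on minimax testing. The second-moment method, its truncated version and the rate $d^{1/4}$ for Euclidean alternatives are classical (Baraud, 2002; Ingster and Suslina, 2003). The same rate governs honest confidence balls (Li, 1989). The formula for boxes in Theorem 2(c) is a known weighted $\ell_1$ testing rate (Chhor, Mukherjee and Sen, 2024; compare Valiant and Valiant, 2017). I am not aware of an earlier converse to the second-moment method for arbitrary alternatives.

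Theorem 2(b) combines the design optimality conditions of Kiefer (1974) with randomized rounding, as in Nemirovski, Roos and Terlaky (1999) and Juditsky and Nemirovski (2018). Theorem 4 removes the bias of a quadratic form, as in many-instrument tests (Mikusheva and Sun, 2022). It optimizes the corrected nonconvex criterion in the manner of Loh and Wainwright (2012).

## 3. Main results

### 3.1 The testing width

Call a finitely supported random vector $\xi$ *admissible* if $E\exp(\xi'\tilde\xi)\le2$, where $\tilde\xi$ is an independent copy. The *testing width* of $K$ is
$$\rho(K)=\sup\{E\,h_K(\xi):\xi\text{ admissible}\}.$$
The Gaussian width measures how far sampling noise moves the optimal value. The testing width measures how far the value can be moved by a perturbation of the coefficients that the data cannot reliably detect.

**Theorem 1.** *Let $K$ be any nonempty compact set in model (1).*

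*(a) Every valid bound satisfies $E_c(\phi_K(c)-L)_+\ge\rho(K)/16$ at every flat $c$.*

*(b) Some valid bound $L_K$ satisfies $E_c(\phi_K(c)-L_K)_+\le C\sqrt{\ln(1/\alpha)}\,\rho(K)$ at every flat $c$.*

*Proof.* See Appendix A.2.

The gain over the Gaussian width cannot hold at all $c$. For a cube, Cai and Low (2011) show that the worst-case estimation error is within a logarithmic factor of $w(K)$. However, the maximum of two bounds, each computed at $\alpha/2$, is valid. So the gain at flat points can be combined with any other valid procedure.

### 3.2 Bounds based on a debiased regularized program

Suppose that $K\subset x_0+Q^{1/2}\mathbb B$ with $Q\succeq0$, and put
$$\tau(Q)=(\operatorname{tr}Q^2)^{1/4}.$$
Quadratic regularization in the metric of this ellipsoid gives, for each $\mu>0$,
$$\phi_K(c)\ge c'x_0-\frac{c'Qc}{4\mu}-\mu.$$
When $Qc=0$, the sample version of $c'Qc$ has bias $\operatorname{tr}Q$, but its standard deviation is only $\sqrt2\,\tau(Q)^2$. Removing the bias and optimizing over $\mu$ suggests
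$$L^Q=X'x_0-\sqrt{(X'QX-\operatorname{tr}Q)_+}-z\{|x_0|+4\tau(Q)\},\qquad z=\sqrt{2/\alpha}.$$

**Theorem 2.** *(a) The bound $L^Q$ is valid in (1), and at every $c$,*
$$E_c(\phi_K(c)-L^Q)_+\le Cz\{|x_0|+\tau(Q)\}+2|Q^{1/2}c|.$$
*Also $\rho(K)\le|x_0|+2\tau(Q)$. In particular, $\rho(K)\le2\sigma(K)(s+1)^{1/4}$ if $K$ has affine dimension $s$.*

*(b) Let $K=x_0+TU$, where $T$ is a matrix and $U=\{u:|a_j'u|\le1,\ j\le k\}$ is bounded. For a probability vector $\omega$ with $M_\omega=\sum_j\omega_ja_ja_j'$ invertible, put $Q_\omega=TM_\omega^{-1}T'$. Let $\tau^*=\inf_\omega\tau(Q_\omega)$. Then $K\subset x_0+Q_\omega^{1/2}\mathbb B$, and $Q_\omega c=0$ at flat $c$. Moreover,*
$$\rho(K)\le|x_0|+2\tau^*\le C\sqrt{\ln2k}\;\rho(K),\qquad\tau^*\le C\sqrt{\sigma(K)\,w(K)\ln2k}.$$

*(c) If $K$ is a box with center $x_0$ and half-lengths $l_j$, then $\rho(K)$ is within absolute constant factors of $|x_0|+(\sum_jl_j^{4/3})^{3/4}$.*

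*Proof.* See Appendix A.3.

Part (b) applies to $K_P$ whenever $F_P$ is centrally symmetric. The weights solve a convex program, since $\omega\mapsto Q_\omega$ is matrix convex and $\operatorname{tr}Q^2$ is convex and increasing on positive semidefinite matrices.

**Remark 1.** The square-root law can fail without symmetry. Let $K$ be a product of $m$ probability simplices, each with $m$ vertices. It has $m^2$ facets, $\sigma(K)=\sqrt m$ and $w(K)\le m\sqrt{2\ln m}$. A uniformly chosen vertex divided by $\sqrt2$ is admissible, because $\{1+(e^{1/2}-1)/m\}^m<2$. Hence $\rho(K)\ge m/\sqrt2$.

### 3.3 Uniformly valid inference

The normal model also determines the answer when the face, the multipliers and the covariance are unknown.

**Theorem 3.** *(a) Every uniformly valid sequence has $\mathrm{EL}(P)\ge\rho(K_P)/16$ at every $P\in\mathcal P_1$.*

*(b) There is one sequence, uniformly valid on $\mathcal P$, with $\mathrm{EL}(P)\le C\sqrt{\ln(1/\alpha)}\,\rho(K_P)$ at every $P\in\mathcal P_1$.*

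*Proof.* See Appendix A.4.

**Example.** Consider the nonregular design in Section 4.4 of Gafarov (2025), with its deterministic equality relaxed to the inequality that bounds $\theta_1$ from below. Up to the noise scale, $K_P$ is a box with bounded center. It has one half-length equal to $1$ and $d-3$ half-lengths equal to $(d-3)^{-1/2}$. By Theorems 2(c) and 3, the optimal $\mathrm{EL}(P)$ has order $d^{1/4}$. By (3), the bounds compared in that design have $\mathrm{EL}(P)$ of order at least $d^{1/2}$.

### 3.4 Growing dimension

Now let $n\ge4$, $d\ge2$ and $k$ be arbitrary, with $\ln2k\le n$. No box is required. Fix $R\ge2$. Let $\mathcal Q$ be the class of laws for which $F_P$ contains a point of norm at most $R$ and
$$E_P\exp\{u'(W-E_PW)y\}\le\exp(|u|^2|y|^2/2)\quad\text{for all }u,y.$$
Let $\mathcal Q_1\subset\mathcal Q$ require also that the rows of $A$ have norm at most $R$, and that some dual solution lie in $\Lambda=\{\lambda\ge0:\sum_j\lambda_j\le R\}$. Let $\mathcal Q_1(r)$ require further that this solution have at most $r$ nonzero entries.

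Take four disjoint folds of size $m=\lfloor n/4\rfloor$, with means $(\hat A_i|\hat b_i)$. Put $\hat g_i(\lambda)=e_1+\hat A_i'\lambda$ and
$$\hat f(\lambda)=\hat b_1'\lambda+\frac{\hat g_1(\lambda)'\hat g_2(\lambda)}{4\mu}.$$
This is an unbiased estimate of minus the dual objective of Gafarov's program $\min\{\theta_1+\mu|\theta|^2:A\theta\le b\}$. Given $\hat\lambda\in\Lambda$ computed from the first two folds, set $\varsigma=R/\sqrt m$ and
$$D=\hat g_3(\hat\lambda)'\hat g_4(\hat\lambda),\qquad L=-\hat b_3'\hat\lambda-z\varsigma-R\big(\sqrt{D_+}+3z\varsigma d^{1/4}\big).$$

**Theorem 4.** *(a) $P(L\le v(P))\ge1-\alpha$ for every $P\in\mathcal Q$.*

*(b) In each of the following cases, $E_P(v(P)-L)_+\le C_{R,\alpha}\,\mu$.*

1. *$P\in\mathcal Q_1$, $\mu=\{(d+n)\ln2k\}^{1/4}/\sqrt n$, and $\hat\lambda$ is any point with $\max_{\lambda\in\Lambda}\nabla\hat f(\hat\lambda)'(\hat\lambda-\lambda)\le\mu$.*
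2. *$P\in\mathcal Q_1(r)$, $\mu=\{(d\ln2k)^{1/4}+(r\ln2k)^{1/2}\}/\sqrt n$, and $\hat\lambda$ minimizes $\hat f$ over points of $\Lambda$ with at most $r$ nonzero entries.*

*(c) If $k\ge2d$, there is $P_0\in\mathcal Q_1(1)$ at which every bound with property (a) has expected excess length at least $\frac1{10}\min\{1,d^{1/4}/\sqrt n\}$. At $P_0$, the sample program has bias $-\sqrt{2(d-1)/(\pi n)}$.*

*Proof.* See Appendix A.5.

Case 1 needs only an approximate stationary point. The Frank–Wolfe algorithm finds one in a number of steps polynomial in $R$, $1/\mu$ and the size of the coefficients of $\hat f$ (Lacoste-Julien, 2016). For $n\le d\le n^2$ and $k\ge2d$, its rate is optimal within a factor $(\ln2k)^{1/4}$. Case 2 improves the rate for small $d$ and $r$, at the cost of a search over supports.

## 4. Conclusion

At a flat face with a unique dual solution, the testing width determines the cost of uniform validity. At symmetric faces this cost can be polynomially smaller than the bias of the sample program, and debiased regularization exploits the difference. The constants here are conservative. Sharp constants, and the corresponding geometry with overidentifying constraints, are not addressed.

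## Appendix A. Detailed proofs

### A.1 Properties of the testing width

Define
$$\gamma(K)=\sup\{E\,h_K(\Sigma^{1/2}G):\Sigma\succeq0,\ \|\Sigma\|_F\le1\}.$$
This functional is translation invariant and Hausdorff continuous.

**Lemma 1.**

*(i) Linear contractions do not increase $E\exp(\xi'\tilde\xi)$. The functional $\rho$ is monotone, positively homogeneous, subadditive under Minkowski sums, invariant under linear isometries and Hausdorff continuous.*

*(ii) $\rho(x_0+Q^{1/2}\mathbb B)\le|x_0|+2^{1/4}\tau(Q)$.*

*(iii) $\rho(K)\ge\sqrt{\ln2}\,\sigma(K)$ and $\rho(K)\ge\gamma(K)/\sqrt2$.*

*(iv) Let $B\ge0$. Suppose that every finitely supported $\xi$ with $E\exp(\xi'\tilde\xi)\le5/4$ has a support point at which $h_K\le B$. Then $\rho(K)\le4B$.*

*Proof.* Expanding the exponential gives
$$E\exp(\xi'\tilde\xi)=\sum_{j\ge0}\|E\xi^{\otimes j}\|_F^2/j!.$$
A contraction does not increase any term, and isometry invariance follows. The expansion also shows that an admissible $\xi$ has $|E\xi|\le1$ and $\|E\xi\xi'\|_F\le\sqrt2$. Thus $E|Q^{1/2}\xi|\le(\operatorname{tr}QE\xi\xi')^{1/2}\le2^{1/4}\tau(Q)$, which proves (ii). Monotonicity, homogeneity and subadditivity are inherited from $h_K$. Together with $\rho(\mathbb B)<\infty$, they give continuity.

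The first bound in (iii) uses a constant $\xi$. For the second, $\xi\sim N(0,\Sigma/2)$ satisfies
$$E\exp(\xi'\tilde\xi)=\det(I-\Sigma^2/4)^{-1/2}\le(3/4)^{-1/2}<2.$$
Its conditional expectations on finite partitions are admissible by Jensen's inequality, and they approximate it in $L^1$.

For (iv), take an admissible $\xi$ and $t>0$ with $p=\Pr(h_K(\xi)\ge t)>0$. Conditioning on this event leaves an exponential moment of at most $2/p^2$. Multiply the conditioned vector by $a$, where $a^2=\ln(5/4)/\ln(2/p^2)\le1$. By Jensen's inequality the moment becomes at most $5/4$, so $at\le B$. This is impossible if $B=0$, in which case $h_K(\xi)\le0$. If $B>0$, it gives
$$p\le\sqrt2\exp\{-t^2\ln(5/4)/(2B^2)\}.$$
Integrating over $t>0$ yields $Eh_K(\xi)\le4B$. ∎

### A.2 Proof of Theorem 1

Write $P_c=N(c,I)$ and $P_\pi=\int P_c\,d\pi$. The key step is the following converse to the second-moment method.

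**Lemma 2.** *Let $\mathcal T$ be a nonempty set of means, and let $0<\epsilon<1$. At least one of the following holds.*

- *Some test of $c=0$ against $c\in\mathcal T$ has worst-case error sum at most $\epsilon$.*
- *Some finitely supported law on $\mathcal T$ has $E\exp(c'\tilde c/4)\le(2/\epsilon)^3$.*

*Proof.* The minimax error sum equals $1-\inf_\pi\mathrm{TV}(P_0,P_\pi)$, where $\pi$ ranges over finitely supported laws on $\mathcal T$ (Le Cam, 1986, Section 16.4). If the first statement fails, some $\pi$ therefore satisfies $P_0(\mathcal A^c)+P_\pi(\mathcal A)\ge\epsilon$ for all events $\mathcal A$.

Consider the likelihood ratio at *half* the signal strength,
$$f(x)=\int\exp(c'x/2-|c|^2/8)\,d\pi(c),\qquad\mathcal A=\{f\le2/\epsilon\}.$$
Markov's inequality gives $P_0(\mathcal A^c)\le\epsilon/2$. Hence $p(c)=P_c(\mathcal A)$ satisfies $\int p\,d\pi\ge\epsilon/2$.

The function $f$ is convex, so $\mathcal A$ is convex. Therefore $p$ is log-concave, as a convolution of log-concave functions (Prékopa, 1973). It follows that
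$$\frac2\epsilon\ge E_0[f^21_{\mathcal A}]=\iint e^{c'\tilde c/4}\,p\Big(\frac{c+\tilde c}2\Big)d\pi\,d\pi\ge\iint e^{c'\tilde c/4}\sqrt{p(c)p(\tilde c)}\,d\pi\,d\pi.$$
Since $\int\sqrt p\,d\pi\ge\epsilon/2$, the law proportional to $\sqrt p\,d\pi$ satisfies the second statement. ∎

*Proof of Theorem 1(a).* Let $E\exp(\xi'\tilde\xi)\le5/4$, with $h_K(\xi)\ge t>0$ on the support of $\xi$. Since $c$ is flat, $\phi_K(c-\xi)\le\phi_K(c)-t$. The event $\{L\le\phi_K(c)-t\}$ thus has probability at least $1/2$ under the mixture of the laws $P_{c-\xi}$.

The chi-square divergence of this mixture from $P_c$ is $E\exp(\xi'\tilde\xi)-1\le1/4$. So their total variation distance is at most $1/4$, and the event has $P_c$-probability at least $1/4$. Hence $t\le4E_c(\phi_K(c)-L)_+$. Apply Lemma 1(iv). ∎

*Proof of Theorem 1(b).* Choose $x_0\in K$ and put $K_0=K-x_0$. Let $\Pi$ project onto the span of $K_0$. By Lemma 1, $|x_0|+\rho(K_0)\le C\rho(K)$. If $K_0=\{0\}$, use the usual normal bound. Otherwise, for $j\ge1$, set
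$$\epsilon_j=\alpha2^{-j-1},\qquad t_j=4\rho(K_0)\sqrt{\log_2(2/\epsilon_j)}.$$

Apply Lemma 2 to $\Pi X$ with $\mathcal T_j=\{\phi_{K_0}\le-t_j\}$. Suppose its second statement held. By Jensen's inequality, $\xi=-c/\{2\sqrt{3\log_2(2/\epsilon_j)}\}$ would be admissible. It would also satisfy $h_{K_0}(\xi)\ge(2/\sqrt3)\rho(K_0)$, which is impossible. So there is a test of $\Pi c=0$ against $\mathcal T_j$ with error sum at most $\epsilon_j$.

Let $J$ be the first index at which the test accepts, with $t_\infty=\infty$. With $z_{1-\alpha/2}$ the normal quantile, put
$$L_K=X'x_0-z_{1-\alpha/2}|x_0|-t_J.$$
The event $-t_J>\phi_{K_0}(c)$ requires a false acceptance, so its probability is at most $\sum_j\epsilon_j=\alpha/2$. This proves validity. At flat $c$ we have $\Pi c=0$ and $P_c(J>j)\le\epsilon_j$. Consequently
$$E_ct_J\le t_1+\sum_j\epsilon_jt_{j+1}\le C\sqrt{\ln(1/\alpha)}\,\rho(K).$$
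The first two terms of $L_K$ contribute at most $(1+z_{1-\alpha/2})|x_0|$. ∎

### A.3 Proof of Theorem 2

*(a)* Write $y=|Q^{1/2}c|$, $\tau=\tau(Q)$ and $D=X'QX-\operatorname{tr}Q$. Then $|\phi_K(c)-c'x_0|\le y$, $ED=y^2$, and
$$\operatorname{Var}D=4|Qc|^2+2\tau^4\le4\tau^2y^2+2\tau^4.$$
By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$y^2\le D+z(2\tau y+\sqrt2\tau^2),\qquad\text{and hence}\qquad y\le\sqrt{D_+}+4z\tau.$$
Likewise $c'x_0\ge X'x_0-z|x_0|$ with probability at least $1-\alpha/2$. This proves validity. The length bound follows from $E\sqrt{D_+}\le(y^2+\sqrt{\operatorname{Var}D})^{1/2}\le y+2\tau$.

The bounds on $\rho$ follow from Lemma 1(ii). For the last one, take the ball of radius $\sigma(K)$ in the span of $K$.

*(b)* Every $u\in U$ has $u'M_\omega u\le1$, which gives the inclusion. At flat $c$ we have $T'c=0$, because $U$ has nonempty interior. Part (a) gives $\rho(K)\le|x_0|+2\tau^*$. Since $x_0\in K$, Lemma 1(iii) reduces the remaining claims to
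$$\tau^*\le C\sqrt{\ln2k}\,\gamma(K),\qquad\gamma(K)\le2\sqrt{\sigma(K)w(K)}.\tag{4}$$

Suppose first that $T$ is injective. Then $\operatorname{tr}Q_\omega^2$ diverges as $M_\omega$ becomes singular, so the infimum is attained. Write $M,Q,\tau$ for the optimal values. The derivative of $\operatorname{tr}Q_\omega^2$ in $\omega_j$ is $-2q_j$, where
$$q_j=a_j'M^{-1}T'QTM^{-1}a_j,\qquad\sum_j\omega_jq_j=\tau^4.$$
Optimality on the simplex implies $q_j\le\tau^4$ for every $j$.

Put $\zeta=Q^{1/2}G$ and $u=M^{-1}T'\zeta$. Then $E\zeta'Tu=\tau^4$, and $a_j'u$ is centered normal with variance $q_j$. Also $\zeta'Tu\le h_{TU}(\zeta)\max_j|a_j'u|$. The Cauchy–Schwarz and Gaussian maximal inequalities give
$$\tau^4\le C\tau^2\sqrt{\ln2k}\,\{Eh_{TU}(\zeta)^2\}^{1/2}.$$
The $L^1$ and $L^2$ norms of a seminorm of a centered Gaussian vector are comparable. Since $\|Q/\tau^2\|_F=1$, the last factor is at most $C\tau\gamma(K)$. This proves the first inequality in (4).

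For general $T$, append the rows $\delta I$ to $T$. This can only increase $\tau^*$. Then let $\delta\to0$ and use the continuity of $\gamma$.

For the second inequality, write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ keeps the eigenvalues that are at most $t$. Jensen's inequality gives $Eh_K(\Sigma_1^{1/2}G)\le\sqrt t\,w(K)$. Since $\operatorname{tr}\Sigma_2\le1/t$, we also have $Eh_K(\Sigma_2^{1/2}G)\le\sigma(K)/\sqrt t$. Add the two bounds and take the infimum over $t>0$.

*(c)* Discard zero half-lengths and let $H=\sum_jl_j^{4/3}$. The weights $\omega_j=l_j^{4/3}/H$ give $\tau(Q_\omega)=H^{3/4}$. The diagonal matrix with entries $l_j^{2/3}/\sqrt H$ gives $\gamma(K)\ge\sqrt{2/\pi}\,H^{3/4}$. Apply Lemma 1. ∎

### A.4 Proof of Theorem 3

*(a)* Let $\xi$ be finitely supported, with $E\exp(\xi'\tilde\xi)\le5/4$ and $h_{K_P}(\xi)\ge t>0$. By Lemma 1(i), we may assume that $\xi$ lies in the range of $\Omega_P$. Using the pseudoinverse, define the score
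$$\psi_\xi(W)=-\xi'\Omega_P^{-1/2}(W-E_PW)'\lambda_P.$$
It satisfies $E_P\psi_\xi\psi_{\tilde\xi}=\xi'\tilde\xi$ and $E_P[\psi_\xi\lambda_P'W\bar\theta]=-\xi'\Omega_P^{1/2}\bar\theta$.

Fix $\eta\in(0,t)$. Replace each of these finitely many scores by a bounded, mean-zero score that is sufficiently close in $L^2(P)$. Put $dP_{\xi,n}=(1+n^{-1/2}\psi_\xi)\,dP$. For large $n$, these laws belong to $\mathcal P$, by Slater's condition and the strict moment bound. By (2), they eventually satisfy $\sqrt n\{v(P_{\xi,n})-v(P)\}\le-t+\eta$.

The likelihood ratio of the mixture of the $P_{\xi,n}^n$ with respect to $P^n$ has second moment
$$E\{1+n^{-1}E_P\psi_\xi\psi_{\tilde\xi}\}^n\le E\exp(E_P\psi_\xi\psi_{\tilde\xi})\le5/4+\eta.$$
The argument for Theorem 1(a) now gives
$$\liminf_nP\{\sqrt n(v(P)-L_n)\ge t-\eta\}\ge1/4-\eta.$$
Let $\eta\to0$ to get $t\le4\,\mathrm{EL}(P)$, and apply Lemma 1(iv).

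*(b) Step 1: construction.* Use $m=\lceil n^{3/4}\rceil$ observations as a pilot, and put $n'=n-m$ and $\epsilon=n^{-1/3}$. Round the random entries of the pilot to multiples of $1/n$. The pilot then takes countably many values, which settles measurability. The rounding error is negligible below.

Let $(\tilde A|\tilde b)$ be the pilot mean. If the pilot program is infeasible, set $L_n=-\infty$. Otherwise let $\tilde v$ be its value and $\tilde\lambda$ a dual solution. Obtain $\hat\lambda$ by setting the entries of $\tilde\lambda$ below $\epsilon$ to zero. Put
$$\hat F=\{\theta\in\Theta:\tilde A\theta\le\tilde b+\epsilon\mathbf1,\ \theta_1\le\tilde v+\epsilon\}.$$
Let $\theta^0,\dots,\theta^p$ be the vertices of a simplex of maximal volume in $\hat F$, relative to its affine hull. By maximality, the barycentric coordinates $\beta(\theta)$ of each $\theta\in\hat F$ lie in $[-1,1]^{p+1}$.

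Let $\bar Y$ be the mean of $Y_i=(\theta_1^j+\hat\lambda'W_i\bar\theta^j)_{j=0}^p$ over the remaining observations. Given the pilot, its expectation is $y=(\ell(\theta^j))_j$, where
$$\ell(\theta)=\theta_1+\hat\lambda'(A\theta-b).$$
Let $\tilde\Omega$ be the pilot covariance of $W'\hat\lambda$. Put $\nu=\delta_n(1+|\hat\lambda|)$, with $\delta_n$ chosen below. With $G$ independent of the data, define
$$S=(\bar\theta^{j\prime}\tilde\Omega\bar\theta^l)_{j,l}+\nu^2I,\qquad X=S^{-1/2}(\sqrt{n'}\,\bar Y+\nu G),\qquad\hat K=S^{1/2}\beta(\hat F).$$
Finally, with $L_{\hat K}$ from Theorem 1(b), set
$$L_n=\min\{\tilde v+\epsilon,\ L_{\hat K}(X)/\sqrt{n'}\}.$$

*Step 2: normal approximation.* Put $c=\sqrt{n'}S^{-1/2}y$. The vector $(Y_i-y)/(1+|\hat\lambda|)$ is a linear function of $W_i-E_PW$, and the norm of this function is bounded by a constant.

On $\mathcal P$, the central limit theorem for $W$ holds uniformly in the Prokhorov metric, and the sample covariance is uniformly consistent (van der Vaart and Wellner, 1996, Propositions A.5.1–A.5.2). Convolution with a fixed nondegenerate normal law turns a vanishing Prokhorov distance into a vanishing total variation distance. So for each constant $\delta_n=\delta>0$,
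$$\sup_{P\in\mathcal P}E_P\,\mathrm{TV}\{\operatorname{Law}(X\mid\text{pilot}),N(c,I)\}\to0.$$
Choose $\delta_n\to0$ slowly enough that this remains true and $\delta_n\ge1/\ln n$.

*Step 3: validity.* Since $m^{-1/2}=o(\epsilon)$, every point of $F_P$ satisfies $\tilde A\theta\le\tilde b+\epsilon\mathbf1$ with probability tending to one, uniformly on $\mathcal P$. Work on this event. If $v(P)>\tilde v+\epsilon$, coverage is immediate. Otherwise $F_P\subset\hat F$. Because $\hat\lambda\ge0$, we then have
$$\phi_{\hat K}(c)=\sqrt{n'}\min_{\hat F}\ell\le\sqrt{n'}\,v(P).$$
Step 2 and Theorem 1(b) give uniform validity.

*Step 4: length.* Fix $P\in\mathcal P_1$. By (2), $\tilde v-v(P)=O_p(m^{-1/2})$. Hoffman's (1952) inequality bounds the distance to a nonempty polyhedron by a constant times the constraint violation. Applied to the dual solution set, it gives
$$|\tilde\lambda-\lambda_P|\le O_p(m^{-1/2})(1+|\tilde\lambda|).$$
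Apply it also to $F_P$. With probability tending to one, the following then hold:

- $\tilde v+\epsilon\ge v(P)$ and $F_P\subset\hat F\subset F_P+O(\epsilon)\mathbb B$;
- $\hat\lambda$ has the same support as $\lambda_P$, and $|\hat\lambda-\lambda_P|\le\epsilon$.

The constraints in that support bind throughout $F_P$. Hence, uniformly on $\hat F$,
$$\ell(\theta)-v(P)=(\hat\lambda-\lambda_P)'(A\theta-b)=O(\epsilon^2).$$
Let $c_0=\sqrt{n'}\,v(P)S^{-1/2}\mathbf1$. This vector is flat for $\hat K$, with value $\sqrt{n'}\,v(P)$. Moreover $|c-c_0|=O_p(\sqrt n\,\epsilon^2/\delta_n)=o_p(1)$. So Step 2 holds at $P$ with $c_0$ in place of $c$.

The set $\hat K$ has the same inner products as $\{(\tilde\Omega^{1/2}\bar\theta,\nu\beta(\theta)):\theta\in\hat F\}$. The latter converges in probability to $K_P\times\{0\}$ in Hausdorff distance. Lemma 1(i) gives $\rho(\hat K)\to_p\rho(K_P)$. Apply Theorem 1(b) conditionally on the pilot to the excess length truncated at $M$, and use bounded convergence. ∎

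### A.5 Proof of Theorem 4

Constants in this proof may depend on $R$ and $\alpha$. Put $g=e_1+A'\hat\lambda$, and take $\theta^*\in F_P$ with $|\theta^*|\le R$. Since $\hat\lambda\ge0$,
$$v(P)\ge\theta_1^*+\hat\lambda'(A\theta^*-b)\ge-b'\hat\lambda-R|g|.\tag{5}$$

*(a)* Condition on the first two folds. Then $D$ has mean $|g|^2$ and variance at most $2\varsigma^2|g|^2+d\varsigma^4$. As in Appendix A.3, $|g|\le\sqrt{D_+}+3z\varsigma d^{1/4}$ with probability at least $1-\alpha/2$. Also $b'\hat\lambda\le\hat b_3'\hat\lambda+z\varsigma$ with probability at least $1-\alpha/2$. Combine these bounds with (5).

*(b)* Let $\lambda^*$ be the dual solution in the definition of the class. Put $\Delta=\hat\lambda-\lambda^*$ and $E_i=\hat A_i-A$. Then $g=A'\Delta$, $\|\Delta\|_1\le2R$ and $v(P)+b'\hat\lambda=b'\Delta$. I claim that
$$b'\Delta+\frac{|g|^2}{8\mu}\le\eta\quad\text{for a random variable }\eta\ge0\text{ with }E\eta\le C\mu.\tag{6}$$

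Write $\|\cdot\|_{\max}$ for the largest absolute entry. Sub-Gaussian maximal inequalities give
$$E\|\hat b_1-b\|_{\max}+E\|AE_i'\|_{\max}\le C\sqrt{\frac{\ln2k}n},\qquad E\|E_1E_2'\|_{\max}\le C\frac{\sqrt{(d+\ln2k)\ln2k}}n.$$
For the second bound, condition on $E_2$. Its largest row norm has mean at most $C\sqrt{(d+\ln2k)/n}$. In both cases of the theorem, the first bound is at most $C\mu$ and the second is at most $C\mu^2$.

In case 1, stationarity gives
$$\hat b_1'\Delta+\frac{(g+E_1'\Delta)'(g+E_2'\hat\lambda)+(g+E_2'\Delta)'(g+E_1'\hat\lambda)}{4\mu}\le\mu.$$
Substitute $g=A'\Delta$ in the cross terms. The numerator then differs from $2|g|^2$ by at most
$$C(\|AE_1'\|_{\max}+\|AE_2'\|_{\max}+\|E_1E_2'\|_{\max}).$$
Here $\sqrt{\ln(2k)/n}\le\mu^2$, so (6) follows.

In case 2, $\hat f(\hat\lambda)\le\hat f(\lambda^*)$ gives
$$b'\Delta+\frac{|g|^2}{4\mu}\le2R\|\hat b_1-b\|_{\max}+\frac{|g'(E_1+E_2)'\hat\lambda|+2R^2\|E_1E_2'\|_{\max}}{4\mu}.$$
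The vector $g$ lies in the span of at most $2r$ rows of $A$. Let $\zeta$ be the largest norm of the projection of a row of $E_1+E_2$ onto such a span. A net argument and a union bound give $E\zeta^2\le Cr\ln(2k)/n\le C\mu^2$. Since
$$|g'(E_1+E_2)'\hat\lambda|\le R|g|\zeta\le(|g|^2+R^2\zeta^2)/2,$$
claim (6) follows again.

By (5), $b'\Delta\ge-R|g|$. Together with (6), this gives $|g|\le8R\mu+\sqrt{8\mu\eta}$, so $E|g|\le C\mu$. Given the first two folds, $E\sqrt{D_+}\le|g|+\varsigma d^{1/4}$. Finally,
$$v(P)-L\le\eta+|(\hat b_3-b)'\hat\lambda|+z\varsigma+R\big(\sqrt{D_+}+3z\varsigma d^{1/4}\big),$$
and the right side is nonnegative with mean at most $C\mu$.

*(c)* Put $p=d-1$ and $\theta=(\theta_1,u)$. Impose $a'u\le\theta_1$ and $|u_j|\le p^{-1/2}$, and fill the remaining rows with $\theta_1\le1$. Only $a$ is estimated, from observations with law $N(a,I)$. The value is $-\|a\|_1/\sqrt p$.

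Let $P_0$ correspond to $a=0$. It belongs to $\mathcal Q_1(1)$, and the formula for the bias is immediate. Put $t=\min\{1,p^{1/4}/(2\sqrt n)\}$, and draw the entries of $a$ independently and uniformly from $\{\pm t/\sqrt p\}$. All these laws belong to $\mathcal Q$ and have value $-t$. The likelihood ratio of their mixture has second moment
$$\cosh(nt^2/p)^p\le\exp\{n^2t^4/(2p)\}<5/4.$$
As in Theorem 1(a), the expected excess length at $P_0$ is at least $t/4$. Since $p\ge d/2$, this gives the stated bound. ∎

## Appendix B. Discussion of computational properties

At symmetric faces, Theorem 2 attains the testing width in model (1) by convex programming, up to a logarithm. At general faces, doing so would solve a detection problem that is believed to be hard.

For integers $1\le q\le N$ with $N\ge2$, let $K$ be the set of $N\times N$ matrices $x$ such that
$$\sum_{i,j}x_{ij}\le q,\qquad0\le x_{ij}\le\min(u_i,y_j)\quad\text{for some probability vectors }u,y.$$
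This set is the projection of a polytope with $O(N^2)$ inequalities.

**Proposition 1.** *We have $\rho(K)\le CN^{1/6}\sqrt{q\ln N}$. For $\beta>0$, consider testing $c=0$ against the alternative that $c_{ij}\le-\beta$ on some $q\times q$ submatrix. For any valid bound $L$ in (1), the test $1\{L\le-\beta q\}$ has error sum at most $\alpha+E_0(-L)_+/(\beta q)$.*

*Proof.* The indicator of a $q\times q$ submatrix, divided by $q$, belongs to $K$. So $\phi_K(c)\le-\beta q$ under the alternative. Validity and Markov's inequality give the second claim.

For the first, let $m_0$ be the least power of two with $m_0\ge N^{2/3}$. The entries of $x\in K$ that are at most $1/m_0$ form a matrix of norm at most $\sqrt{q/m_0}$. By Lemma 1(ii), this part contributes at most $C\sqrt{qN/m_0}\le CN^{1/6}\sqrt q$ to $\rho(K)$.

For a power of two $m<m_0$, the entries in $(1/(2m),1/m]$ occupy at most $2m$ rows and $2m$ columns. They form an element of $\sqrt{q/m}\,U_m$, where $U_m$ is the union of the unit balls of such submatrices. This union involves at most $N^{4m}$ subspaces, each of dimension at most $4m^2$.

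A Bonferroni chi-square test over these subspaces has error sum below $3/4$ against $h_{U_m}(c)\ge Cm^{3/4}\sqrt{\ln N}$. No test does so against a mixture with $E\exp(\xi'\tilde\xi)\le5/4$. Lemma 1(iv) therefore gives $\rho(U_m)\le Cm^{3/4}\sqrt{\ln N}$. By subadditivity, these parts contribute at most
$$C\sqrt{q\ln N}\sum_{m<m_0}m^{1/4}\le CN^{1/6}\sqrt{q\ln N},$$
where the sum is over powers of two. ∎

Take $q=\lfloor N^{1/2-\epsilon}\rfloor$ and $\beta=N^{-\epsilon}$, with $0<\epsilon<1/24$. Under the planted clique hypothesis, Ma and Wu (2015) show that no randomized polynomial-time test on suitably discretized data has asymptotic error sum below $2/3$ in this regime. Under that hypothesis and in their model of computation, a valid polynomial-time bound thus cannot have expected excess length $o(N^{1/2-2\epsilon})$ at $c=0$. Without a computational restriction, Theorem 1 attains $O(N^{5/12})$.
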